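\documentclass[11pt]{amsart}

\usepackage{amssymb,hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title[A Short Proof of the Strong Averaging Principle]{A Short Proof of the Strong Averaging Principle for Fast-Slow SDEs with Lipschitz Coefficients and Degenerate Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the strong averaging principle of Kassing and Miwa, a maximal $L^p$-estimate of order $1/2$ for fast-slow SDEs with dissipative, possibly degenerate fast dynamics and time-dependent scale separation. The Poisson corrector is replaced by a finite sum of conditional expectations, which never has to be differentiated. The argument then reduces to one coupling estimate, a telescoping identity, and Burkholder's inequality. It also shows that the differentiability assumptions of the original theorem can be dropped: Lipschitz continuity is enough.
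\end{abstract}

\maketitle

\section{Introduction}

In a \emph{fast-slow system}, one component equilibrates before the other has had time to move. The \emph{averaging principle} states that the slow component then follows an autonomous equation, obtained by integrating its drift against the equilibrium law of the fast one. For SDEs this was first proved by Khasminskii \cite{Kha68}, who froze the slow variable on short time intervals; see \cite{FW12,PS08} for textbook accounts.

If $\eps$ is the ratio of the two time-scales, the strong error is typically of order $\sqrt\eps$. The usual route to this rate is to apply It\^o's formula to the solution of a Poisson equation; see, e.g., \cite{PS08,Bre20}. Most of the work then goes into the regularity of that solution. For elliptic noise, little smoothness of the coefficients is needed. R\"ockner, Sun and Xie \cite{RSX19} allow H\"older coefficients, and He, Mao, Sun and Xie \cite{HMSX26} combine the Poisson equation with Khasminskii's discretization for a fast equation with $C^1$-coefficients. Another approach, designed for fractional noise, feeds estimates on the frozen dynamics into the stochastic sewing lemma \cite{HL20,LS22}.

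Kassing and Miwa \cite[Theorem~1.5]{KM26} recently obtained the rate $1/2$ for degenerate noise and a time-dependent parameter $(\eps_t)_{t\ge0}$, with the supremum over time inside the expectation. As no smoothing is available, they derive $C^{1,2}$-regularity of the Poisson corrector from long-time estimates on first and second derivatives of the frozen flow. In this article, we prove their theorem without any such regularity theory.

The setting is as follows. Let $(W_t)_{t\ge0}$ be a $d_2$-dimensional $(\cF_t)$-Brownian motion on a space $(\Omega,\cF,(\cF_t)_{t\ge0},\P)$ with the usual conditions. The \emph{fast-slow SDE} is
\begin{align}\label{eq:fastslow}
\begin{cases}
dX_t=f(X_t,Y_t)\,dt,\\
dY_t=\frac1{\eps_t}g(X_t,Y_t)\,dt+\frac1{\sqrt{\eps_t}}\sigma(X_t,Y_t)\,dW_t,
\end{cases}
\end{align}
where $f$, $g$ and $\sigma$ map $\R^{d_1+d_2}$ to $\R^{d_1}$, $\R^{d_2}$ and $\R^{d_2\times d_2}$, respectively. Throughout, $|\cdot|$ is the Euclidean norm for vectors and the Frobenius norm for matrices.

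\begin{assumption}\label{assu:Lip}
There is $L>0$ such that each $\varphi\in\{f,g,\sigma\}$ satisfies, for all $x,x'\in\R^{d_1}$ and $y,y'\in\R^{d_2}$,
\[
|\varphi(x,y)-\varphi(x',y')|\le L(|x-x'|+|y-y'|)\quad\text{and}\quad|\varphi(x,0)|\le L.
\]
\end{assumption}

\begin{assumption}\label{assu:eps}
The map $t\mapsto\eps_t$ from $[0,\infty)$ to $(0,\infty)$ is continuous and non-increasing.
\end{assumption}

\begin{definition}
Given $p\ge2$ and $\beta>0$, the fast variable is called \emph{$p$-dissipative with constant $\beta$} if
\[
\langle y-y',g(x,y)-g(x,y')\rangle+\frac{p-1}2|\sigma(x,y)-\sigma(x,y')|^2\le-\beta|y-y'|^2
\]
whenever $x\in\R^{d_1}$ and $y,y'\in\R^{d_2}$.
\end{definition}

\begin{remark}
Assumption~\ref{assu:Lip} consists of parts (i) and (ii) of \cite[Assumption~1.1]{KM26}. We omit part (iii), which requires bounded continuous derivatives $D_x$, $D_y$, $D^2_{y,x}$ and $D^2_y$ of all coefficients. The condition $\eps_t\to0$ of \cite{KM26} is not needed for the estimate either. The notion of dissipativity is unchanged, so Theorem~\ref{th:main} below contains \cite[Theorem~1.5]{KM26}.
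\end{remark}

Under these assumptions, \eqref{eq:fastslow} has a unique strong solution for every initial value, and so does the \emph{frozen fast SDE}
\begin{align}\label{eq:frozen}
d\hat Y^{x,y}_t=g(x,\hat Y^{x,y}_t)\,dt+\sigma(x,\hat Y^{x,y}_t)\,dW_t,\qquad\hat Y_0^{x,y}=y.
\end{align}
In the dissipative case, Lemma~\ref{lem:ergodic} shows that \eqref{eq:frozen} has exactly one invariant distribution $\mu_x$ and that
\[
\bar f(x)=\int f(x,y)\,\mu_x(dy)
\]
is Lipschitz continuous, say with constant $L_{\bar f}$. Hence the \emph{averaged ODE}
\begin{align}\label{eq:averaged}
\dot{\mathbf x}_t(x)=\bar f(\mathbf x_t(x)),\qquad\mathbf x_0(x)=x,
\end{align}
defines a global flow. The result reads as follows.

\begin{theorem}\label{th:main}
Suppose that Assumptions~\ref{assu:Lip} and~\ref{assu:eps} hold and that the fast variable is $p$-dissipative with constant $\beta$ for some $p\ge2$. Let $(X_t,Y_t)_{t\ge0}$ solve \eqref{eq:fastslow}, started from a point $(x_0,y_0)\in\R^{d_1+d_2}$. Then, for all $T>0$ and $T_0\ge0$,
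\[
\E\bigg[\sup_{t\in[T_0,T_0+T]}|X_t-\mathbf x_{t-T_0}(X_{T_0})|^p\bigg]\le C\eps_{T_0}^{p/2},
\]
where $C<\infty$ depends only on $p$, $\beta$, $L$, $d_1$, $|y_0|$, $\eps_0$ and $T$.
\end{theorem}

The idea is to sample the fluctuation $f(X_t,Y_t)-\bar f(X_t)$ on a grid of mesh $h=\eps_{T_0}$. Freezing the slow variable shows that its conditional expectation $j$ steps ahead has size at most $C(e^{-\gamma j}+jh)$ for some $\gamma>0$. This bound is not summable in $j$. However, for $m\approx h^{-1/2}$ the sum of the first $m$ terms is bounded and the $m$-th term is of order $\sqrt h$. A martingale decomposition that looks only $m$ steps ahead needs nothing more.

The tools are classical. Freezing is Khasminskii's device, and bounds of this kind on conditional expectations underlie McLeish's mixingales \cite{McL75}. The decomposition is a truncated form of Gordin's \cite{Gor69}: it is formula (14) of \cite{MPU06} with weights $a_i=1$ for $i<m$ and $a_i=0$ otherwise. Correctors built from conditional expectations are also the basis of Kushner's perturbed test function method \cite{Kus84}. Lemmas~\ref{lem:coupling} and~\ref{lem:ergodic} are standard consequences of dissipativity, and versions of them appear in \cite[Section~5]{KM26}; we prove them in full. Our contribution is the observation that, with the truncation above, the crude freezing bound already gives the maximal estimate with rate $1/2$.

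\section{Asymptotic Pseudo-Trajectories and an Application}

This section is not used in the proof of Theorem~\ref{th:main}. It records that \cite[Corollary~2.2]{KM26} extends to Lipschitz coefficients, by essentially the argument given there.

\begin{corollary}\label{cor:APT}
In the setting of Theorem~\ref{th:main}, suppose that $\sum_{n\in\N}\eps_n^{p/2}<\infty$. Then, with probability one, $X$ is an asymptotic pseudo-trajectory of \eqref{eq:averaged}, that is,
\[
\lim_{T_0\to\infty}\sup_{t\in[T_0,T_0+T]}|X_t-\mathbf x_{t-T_0}(X_{T_0})|=0\quad\text{for all }T>0.
\]
\end{corollary}

\begin{proof}
It suffices to treat a fixed $T\in\N$. Put $e_n=\sup_{t\in[n,n+T+1]}|X_t-\mathbf x_{t-n}(X_n)|$. Theorem~\ref{th:main} gives $\E[\sum_ne_n^p]<\infty$, so $e_n\to0$ almost surely. Since $\mathbf x_t(\cdot)$ is $e^{L_{\bar f}t}$-Lipschitz, the flow property bounds the supremum in the statement by $(1+e^{L_{\bar f}T})e_{\lfloor T_0\rfloor}$.
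\end{proof}

\subsection*{Heavy ball method}
For a loss function $\ell$, the heavy ball system of \cite[Section~3]{KM26} has $f(x,y)=y$, $g(x,y)=-\nabla\ell(x)-\beta y$ and $\sigma=\sigma(x)$. It is $p$-dissipative for every $p\ge2$, and $\bar f=-\beta^{-1}\nabla\ell$. Theorem~\ref{th:main} applies as soon as $\nabla\ell$ and $\sigma$ are bounded and Lipschitz. This covers the Huber loss, which is not twice differentiable.

\section{Proof of the main result}

From now on, the hypotheses of Theorem~\ref{th:main} are in force, and $C$ denotes a constant with the dependencies stated there, which may change from line to line. We set
\[
\gamma=\beta/4\quad\text{and}\quad\xi_t=f(X_t,Y_t)-\bar f(X_t).
\]
Apart from the Lipschitz continuity of $\bar f$, we use a single fact about the dynamics, proved in Lemma~\ref{lem:conditional}:
\begin{align}\label{eq:key}
\big\|\E[\xi_t\mid\cF_s]\big\|_{L^p}\le C\big(e^{-\gamma(t-s)/\eps_s}+(t-s)\big),\qquad0\le s\le t.
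\end{align}
We also recall Burkholder's inequality \cite{Bur73}. Combined with the triangle inequality in $L^{p/2}$, it states that $\R^{d_1}$-valued martingale differences $D_0,\dots,D_{N-1}\in L^p$, $p\ge2$, satisfy
\begin{align}\label{eq:Burkholder}
\bigg\|\max_{0\le n\le N}\Big|\sum_{k=0}^{n-1}D_k\Big|\bigg\|_{L^p}\le c_{p,d_1}\bigg(\sum_{k=0}^{N-1}\|D_k\|_{L^p}^2\bigg)^{1/2}.
\end{align}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $h=\eps_{T_0}$, $N=\lceil T/h\rceil$ and $m=\lceil h^{-1/2}\rceil$. As $h\le\eps_0$, we have
\begin{align}\label{eq:Nm}
N\le Ch^{-1}\quad\text{and}\quad h^{-1/2}\le m\le Ch^{-1/2}.
\end{align}
For $t\in[T_0,T_0+T]$, the error $\Delta_t=X_t-\mathbf x_{t-T_0}(X_{T_0})$ satisfies
\[
|\Delta_t|\le\bigg|\int_{T_0}^t\xi_s\,ds\bigg|+L_{\bar f}\int_{T_0}^t|\Delta_s|\,ds.
\]
Writing $s=r+kh$ with $r\in[T_0,T_0+h)$ and $k\in\N_0$, we get
\[
\int_{T_0}^t\xi_s\,ds=\int_{T_0}^{T_0+h}\sum_{k\ge0:\ r+kh<t}\xi_{r+kh}\,dr,
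\]
and the sum has at most $N$ terms. Gr\"onwall's lemma therefore yields
\[
\sup_{t\in[T_0,T_0+T]}|\Delta_t|\le e^{L_{\bar f}T}\int_{T_0}^{T_0+h}\max_{0\le n\le N}\Big|\sum_{k=0}^{n-1}\xi_{r+kh}\Big|\,dr.
\]
By Minkowski's integral inequality, the theorem follows once we show that
\begin{align}\label{eq:goal}
\bigg\|\max_{0\le n\le N}\Big|\sum_{k=0}^{n-1}\xi_{r+kh}\Big|\bigg\|_{L^p}\le Ch^{-1/2}\quad\text{for all }r\ge T_0.
\end{align}

Fix $r\ge T_0$ and abbreviate $\eta_k=\xi_{r+kh}$ and $\E_k=\E[\,\cdot\mid\cF_{r+kh}]$. Since $\eps_{r+kh}\le h$, estimate \eqref{eq:key} gives
\begin{align}\label{eq:keydiscrete}
\|\E_k\eta_{k+j}\|_{L^p}\le C(e^{-\gamma j}+jh),\qquad j,k\in\N_0.
\end{align}
Define the \emph{truncated corrector}
\[
R_k=\sum_{j=0}^{m-1}\E_k\eta_{k+j},\qquad k\in\N_0.
\]
By \eqref{eq:keydiscrete} and \eqref{eq:Nm},
\begin{align}\label{eq:R}
\|R_k\|_{L^p}\le C\Big(\frac1{1-e^{-\gamma}}+m^2h\Big)\le C.
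\end{align}
The tower property and $\E_k\eta_k=\eta_k$ imply $\E_kR_{k+1}=R_k-\eta_k+\E_k\eta_{k+m}$. Solving for $\eta_k$ and summing, we obtain
\begin{align}\label{eq:decomposition}
\sum_{k=0}^{n-1}\eta_k=(R_0-R_n)+\sum_{k=0}^{n-1}(R_{k+1}-\E_kR_{k+1})+\sum_{k=0}^{n-1}\E_k\eta_{k+m}.
\end{align}

\underline{First term:} Bounding the maximum of the $p$-th powers by their sum and using \eqref{eq:R} and $p\ge2$, we find
\[
\Big\|\max_{0\le n\le N}|R_0-R_n|\Big\|_{L^p}\le\bigg(\sum_{n=1}^N\|R_0-R_n\|_{L^p}^p\bigg)^{1/p}\le CN^{1/p}\le C\sqrt N.
\]

\underline{Second term:} The summands are martingale differences, and they are bounded in $L^p$ by \eqref{eq:R}. Hence \eqref{eq:Burkholder} gives
\[
\bigg\|\max_{0\le n\le N}\Big|\sum_{k=0}^{n-1}(R_{k+1}-\E_kR_{k+1})\Big|\bigg\|_{L^p}\le C\sqrt N.
\]

\underline{Third term:} By \eqref{eq:keydiscrete}, the inequality $e^{-\gamma m}\le1/(\gamma m)$, and \eqref{eq:Nm},
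\[
\bigg\|\sum_{k=0}^{N-1}|\E_k\eta_{k+m}|\bigg\|_{L^p}\le CN\Big(\frac1{\gamma m}+mh\Big)\le CN\sqrt h.
\]

Since $N\le Ch^{-1}$, all three bounds are at most $Ch^{-1/2}$. This proves \eqref{eq:goal}.
\end{proof}

\begin{remark}
The Poisson corrector of \cite{KM26} is the integral of $\bar f(x)-\E[f(x,\hat Y_t^{x,y})]$ over all $t\ge0$. To control its dependence on $x$, one has to show that the $x$-derivative of the integrand decays in $t$, and It\^o's formula asks for two derivatives in $y$ as well. The truncation removes the first requirement, and taking conditional expectations in discrete time removes the second. Thus the five regularity lemmas of \cite[Section~5.4]{KM26} have no counterpart here. Neither do the maximal estimate for $\eps_tY_t$ and the moments of order greater than $p$ used in \cite[Section~4]{KM26}.
\end{remark}

\begin{remark}
It is pointed out in \cite[Remark~4.1]{KM26} that freezing the slow variable block by block generally loses the rate, unless the martingale contributions of all blocks are estimated together. In the proof above, freezing serves only to bound conditional expectations. The martingale in \eqref{eq:decomposition} is built from the true process and runs over the whole interval.
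\end{remark}

\section{Auxiliary Results}

It remains to construct $\bar f$, to show that it is Lipschitz, and to prove \eqref{eq:key}. All three rest on one application of It\^o's formula, with which we begin.

\subsection{Moment bounds and synchronous coupling}

\begin{lemma}\label{lem:coupling}
There is $K=K(p,\beta,L)$ with the following property. Let $s\ge0$, let $\lambda\colon[s,\infty)\to(0,\infty)$ be continuous, and put $\Lambda_t=\int_s^t\lambda_u\,du$. Let $A,B$ be continuous adapted $\R^{d_1}$-valued processes, and let $U,V$ solve
\begin{align*}
dU_t&=\lambda_tg(A_t,U_t)\,dt+\sqrt{\lambda_t}\,\sigma(A_t,U_t)\,dW_t,\\
dV_t&=\lambda_tg(B_t,V_t)\,dt+\sqrt{\lambda_t}\,\sigma(B_t,V_t)\,dW_t
\end{align*}
on $[s,\infty)$ with $U_s,V_s\in L^p(\cF_s)$. Then, for all $t\ge s$,
\begin{enumerate}
\item[(i)] $\|U_t\|_{L^p}\le\|U_s\|_{L^p}+K$,
\item[(ii)] $\|U_t-V_t\|_{L^p}\le e^{-\gamma\Lambda_t}\|U_s-V_s\|_{L^p}+K\sup_{u\in[s,t]}\|A_u-B_u\|_{L^p}$.
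\end{enumerate}
\end{lemma}

\begin{proof}
Set $(Z,\rho)=(U,1)$ for (i) and $(Z,\rho)=(U-V,|A-B|)$ for (ii). In both cases, omitting time indices,
\[
dZ=\lambda(b+b')\,dt+\sqrt\lambda\,(\Sigma+\Sigma')\,dW,
\]
where $b=g(A,U)-g(A,U-Z)$ and $\Sigma=\sigma(A,U)-\sigma(A,U-Z)$. The remainder $b'$ equals $g(A,0)$ in case (i) and $g(A,V)-g(B,V)$ in case (ii), and $\Sigma'$ is given by the same expressions with $\sigma$ in place of $g$. Assumption~\ref{assu:Lip} gives $|b'|,|\Sigma'|\le L\rho$ and $|\Sigma|\le L|Z|$. By dissipativity and Young's inequality,
\begin{align*}
\langle Z,b+b'\rangle+\frac{p-1}2|\Sigma+\Sigma'|^2
&\le-\beta|Z|^2+\big(L+(p-1)L^2\big)|Z|\rho+\frac{p-1}2L^2\rho^2\\
&\le-2\gamma|Z|^2+\gamma(K\rho)^2
\end{align*}
for a suitable $K=K(p,\beta,L)$; recall that $2\gamma=\beta/2$.

The function $z\mapsto|z|^p$ is $C^2$, with gradient $p|z|^{p-2}z$ and Hessian at most $p(p-1)|z|^{p-2}$ times the identity. By It\^o's formula, the drift of $|Z|^p$ is therefore at most
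\[
p\gamma\lambda\big(-2|Z|^p+|Z|^{p-2}(K\rho)^2\big)\le p\gamma\lambda\big(-|Z|^p+(K\rho)^p\big),
\]
where we used $a^{p-2}c^2\le a^p+c^p$ for $a,c\ge0$. Consequently,
\[
e^{p\gamma\Lambda_t}|Z_t|^p\le|Z_s|^p+K^p\int_s^tp\gamma\lambda_ue^{p\gamma\Lambda_u}\rho_u^p\,du+M_t
\]
for a continuous local martingale $M$ with $M_s=0$. Taking expectations along a localizing sequence and applying Fatou's lemma, we get
\[
\E[|Z_t|^p]\le e^{-p\gamma\Lambda_t}\E[|Z_s|^p]+K^p\sup_{u\in[s,t]}\E[\rho_u^p].
\]
Both claims follow by taking $p$-th roots.
\end{proof}

\subsection{Ergodicity of the frozen fast equation}

Let $(P_t^x)_{t\ge0}$ be the transition semigroup of \eqref{eq:frozen}, and write $F_t(x,y)=\E[f(x,\hat Y_t^{x,y})]$. Recall that the space $\cP_1$ of probability measures on $\R^{d_2}$ with finite first moment is complete under the metric
\[
\cW_1(\nu,\nu')=\sup\Big\{\int\varphi\,d\nu-\int\varphi\,d\nu':\ \varphi\colon\R^{d_2}\to\R\text{ is $1$-Lipschitz}\Big\};
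\]
see \cite[Chapter~6]{Vil09}.

\begin{lemma}\label{lem:ergodic}
For each $x\in\R^{d_1}$, equation \eqref{eq:frozen} has a unique invariant distribution $\mu_x$, and
\begin{align}\label{eq:mixing}
|F_t(x,y)-\bar f(x)|\le Le^{-\gamma t}(|y|+K),\qquad y\in\R^{d_2},\ t\ge0.
\end{align}
Moreover, $\bar f$ is bounded and Lipschitz with constant $L_{\bar f}=L(1+K)$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:coupling} with $\lambda\equiv1$ and constant $A,B$ gives
\begin{align}\label{eq:frozenbounds}
\E[|\hat Y_t^{x,y}|]\le|y|+K,\qquad\E[|\hat Y_t^{x,y}-\hat Y_t^{x',y'}|]\le e^{-\gamma t}|y-y'|+K|x-x'|.
\end{align}
In particular, $P_t^x$ maps $1$-Lipschitz functions to $e^{-\gamma t}$-Lipschitz functions. So $\nu\mapsto\nu P_t^x$ maps $\cP_1$ into itself and contracts $\cW_1$ by the factor $e^{-\gamma t}$. Let $\mu_x$ be the unique fixed point for $t=1$. For any $t\ge0$, the measure $\mu_xP_t^x$ is also fixed by $P_1^x$ and hence equals $\mu_x$. Thus $\mu_x$ is invariant, and
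\begin{align}\label{eq:W1}
\cW_1(\delta_yP_t^x,\mu_x)\le e^{-\gamma t}\,\cW_1(\delta_y,\mu_x)\le e^{-\gamma t}\Big(|y|+\int|z|\,\mu_x(dz)\Big).
\end{align}
If $\nu$ is any invariant distribution and $\varphi$ is bounded and Lipschitz, then \eqref{eq:W1} and dominated convergence give $\int\varphi\,d\nu=\int P_t^x\varphi\,d\nu\to\int\varphi\,d\mu_x$. Hence $\nu=\mu_x$.

By \eqref{eq:W1} and \eqref{eq:frozenbounds}, we have $\int|z|\,\mu_x(dz)=\lim_{t\to\infty}\E[|\hat Y_t^{x,0}|]\le K$, and therefore $|\bar f|\le L(1+K)$. Testing \eqref{eq:W1} with the $L$-Lipschitz functions $\langle v,f(x,\cdot)\rangle$, $|v|=1$, gives \eqref{eq:mixing}. Finally, \eqref{eq:frozenbounds} shows that every $F_t(\cdot,0)$ is $L(1+K)$-Lipschitz, and this passes to the pointwise limit $\bar f$.
\end{proof}

\subsection{Conditional expectations of the fluctuation}

\begin{lemma}\label{lem:conditional}
We have $\xi_t\in L^p$ for all $t\ge0$, and \eqref{eq:key} holds.
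\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:coupling} with $\lambda=1/\eps$ and $(A,U)=(X,Y)$. Part (i), started at time $0$, gives $\sup_{t\ge0}\|Y_t\|_{L^p}\le|y_0|+K$. Since $|f(x,y)|\le L(1+|y|)$ and $\bar f$ is bounded, it follows that $\xi_t\in L^p$ and
\[
\|X_t-X_s\|_{L^p}\le\int_s^t\|f(X_u,Y_u)\|_{L^p}\,du\le C(t-s),\qquad0\le s\le t.
\]

Now fix $s$ and freeze the slow variable at that time: let $(V_t)_{t\ge s}$ solve
\[
dV_t=\frac1{\eps_t}g(X_s,V_t)\,dt+\frac1{\sqrt{\eps_t}}\sigma(X_s,V_t)\,dW_t,\qquad V_s=Y_s.
\]
Part (ii) of Lemma~\ref{lem:coupling} with $B\equiv X_s$ gives $\|Y_t-V_t\|_{L^p}\le C(t-s)$. As $f$ and $\bar f$ are Lipschitz,
\begin{align}\label{eq:freeze}
\big\|\xi_t-\big(f(X_s,V_t)-\bar f(X_s)\big)\big\|_{L^p}\le C(t-s).
\end{align}

Consider the deterministic clock $\Lambda_t=\int_s^t\eps_u^{-1}\,du$, which satisfies $\Lambda_t\ge(t-s)/\eps_s$ by Assumption~\ref{assu:eps}. The relation $\widetilde W_{\Lambda_t}=\int_s^t\eps_u^{-1/2}\,dW_u$ defines a Brownian motion $\widetilde W$ that is independent of $\cF_s$. On this clock, $V$ solves \eqref{eq:frozen} with noise $\widetilde W$ and with the $\cF_s$-measurable data $(x,y)=(X_s,Y_s)$. Regarding the parameter $x$ as a constant extra coordinate, the Markov property of SDEs with Lipschitz coefficients gives
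\[
\E[f(X_s,V_t)\mid\cF_s]=F_{\Lambda_t}(X_s,Y_s).
\]
Hence, by \eqref{eq:mixing},
\[
\big\|\E[f(X_s,V_t)-\bar f(X_s)\mid\cF_s]\big\|_{L^p}\le Le^{-\gamma\Lambda_t}(\|Y_s\|_{L^p}+K)\le Ce^{-\gamma(t-s)/\eps_s}.
\]
Since conditional expectation is a contraction on $L^p$, this and \eqref{eq:freeze} prove \eqref{eq:key}.
\end{proof}

\end{document}
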